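# Submodular Maximization with an Honest Minority: Tight Ratios for Monotone Functions with Small Elements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study submodular maximization under a matroid constraint with a persistent value oracle that is correct on each set independently with a constant probability $p$. An adversary chooses all other answers. Suppose that the rank is at least $C\log n$ and that no element changes the function by more than a small constant fraction of the optimum. For $p\le 1/2$, no constant ratio is possible without the second assumption.

Under these assumptions, the optimal polynomial-time ratio for monotone functions is $1-e^{-1/\lfloor 1/p\rfloor}$. An algorithm that is not told $p$ can obtain $1-e^{-p}$, and we characterize the ratios that can be obtained simultaneously for finitely many values of $p$. For non-monotone functions we obtain a ratio that is asymptotically optimal as $p\to0$.

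For constant $p>1/2$ and rank at least $C\log^2 n$, a black-box reduction removes the assumption on elements and recovers the ratios $1-1/e$, $1/e$ and $1/2$ known for unbiased noise. All ratios hold in expectation and up to an arbitrarily small constant $\varepsilon$. The constants in the assumptions depend on $p$ and $\varepsilon$.

## 1 Introduction

Algorithms for submodular maximization usually see their objective through an exact value oracle. What remains possible when the oracle errs depends on how the errors arise. If an adversary may perturb every value by a small constant factor, polynomially many queries give no constant approximation, even under a cardinality constraint [16, 17].

Random errors are far less harmful, even when they are *persistent*, so that repeating a query does not help. For such errors, Hassidim and Singer [16] obtained the ratio $1-1/e$ under a cardinality constraint, and Huang et al. [18] treated matroids. Bhawalkar, Cai, Feng, Liaw and Lin [3] then gave a reduction that adapts any sufficiently robust algorithm, including algorithms for non-monotone functions.

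These algorithms average the answers on many nearby sets, and their analyses use identically distributed errors with light tails. A failed simulation or a manipulative participant does not produce errors of that kind. We therefore keep only one feature of the random model: *which* sets are affected is random. We call an oracle *$p$-honest* if it is correct on each set independently with probability $p$, while an adversary who knows those sets writes all other answers. When $p\le1/2$, even the median of many nearby answers can be arbitrary.

**Main question.**

> *If only a random $p$ fraction of the values are correct and an adversary writes the rest, how good a solution can be computed?*

**Our contributions.** We settle this question for monotone functions with *small elements*, under any matroid of rank at least $C\log n$. Small elements means that every marginal value is at most a sufficiently small constant fraction of the optimum. For $p\le1/2$, no constant ratio is possible without this assumption.

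A *profile* assigns a target ratio $\alpha(p)\in[0,1)$ to each rate $p$ in a finite set $\Pi\subset(0,1]$. Call it *admissible* if

$$
\prod_j\bigl(1-\alpha(p_j)\bigr)\ \ge\ \frac1e
\qquad\text{whenever } p_1,p_2,\ldots\in\Pi \text{ and } \sum_j p_j\le 1, \tag{1}
$$

where repetitions are allowed. Under the two assumptions above, a single polynomial-time algorithm meets all the targets, up to any fixed $\varepsilon>0$, **if and only if the profile is admissible** (Theorems 4.1 and 5.1). There are two main special cases.

- If $p$ is known, the optimal ratio is $\alpha_p:=1-e^{-1/\lfloor1/p\rfloor}$. In particular, one feasible set achieves a constant ratio even if 99% of the answers are adversarial.
- If $p$ is unknown, one algorithm achieves $1-e^{-p}$ for every $p$. For $p<1$, any improvement at $p$ forces a loss at $1-p$.

For non-monotone functions whose marginals are small in absolute value, the same method gives $\alpha_p/(1+\sqrt{\alpha_p})^3$. This is a $1-O(\sqrt p)$ fraction of the best possible ratio.

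For $p>1/2$ we give a separate black-box reduction. It needs rank $C\log^2n$ and no assumption on the elements. Table 1 summarizes the ratios.

For $p\le 1/2$, the degree of our polynomial running time is a very large constant. We prove that this degree must grow with $1/p$. We also prove that adding the unbiased noise of [3] to the honest answers rules out every constant ratio, for any fixed $p<1$.

**Table 1.** Ratios for constant $p$, up to arbitrarily small losses. "(tight)" means optimal for polynomially many queries.

| Function | Constraint | Unbiased noise [3]; rank $\ge C\log^2 n$ | $p>1/2$; rank $\ge C\log^2 n$ | $p\le1/2$; small elements, rank $\ge C\log n$ |
|---|---|---|---|---|
| Monotone | Cardinality or matroid | $1-1/e$ | $1-1/e$ (tight), Cor. 4.6 | $\alpha_p$ (tight), Cor. 4.2 |
| Non-monotone | Matroid | $1/e$ | $1/e$, Cor. 4.6 | $\alpha_p/(1+\sqrt{\alpha_p})^3$, Thm. 4.3 |
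| Non-monotone | Unconstrained | $1/2$ | $1/2$ (tight), Cor. 4.6 | $1/4$ without queries [13] |

**Other related works.** Our oracle is an analogue of Massart noise in classification [20]. An honest minority is also the subject of list-decodable learning [8], where the algorithm may return several candidates or consult trusted data. Our algorithms return one set and receive no trusted answers.

Aggarwal [1] studies matroid-constrained maximization when every answer may have a small adversarial error. Our errors are unbounded. Chekuri, Vondrák and Zenklusen [9] maximize several submodular functions at once, given a separate oracle for each. With an exact oracle, Aggarwal and Du [2] obtain $2\sqrt3-3$ for non-monotone functions under a matroid. We have not checked whether their algorithm has the tolerance required in Section 4.3.

Several ingredients come from earlier work. We build on continuous greedy [6]. Bundles of elements are used against noise in [16], and [18] estimates the value of a set by deleting elements from it. Our bids are modeled on proportional fairness [12, 19], and no-regret learning drives greedy steps in [24]. The analysis uses Erdős's antichain argument [11] and an exchangeability argument familiar from conformal prediction [26]. Section 4.3 combines the random smoothing set of [3] with $\ell_1$ decoding [7].

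## 2 Preliminaries

**Submodular set function.** Let $|N|=n\ge2$, and let $f:2^N\to\mathbb R_{\ge0}$ be submodular with $f(\emptyset)=0$. Write

$$
f_S(e)=f(S+e)-f(S),\qquad \partial_ef(S)=f(S+e)-f(S-e),\qquad v^\pm=\max\{\pm v,0\}.
$$

Both $\partial_e f(S)$ and $f_S(e)^+$ are non-increasing in $S$.

For $x\in[0,1]^N$, the notation $R\sim x$ means that $R$ contains each $e$ independently with probability $x_e$. The multilinear extension $F(x)=\mathbb E_{R\sim x}f(R)$ has partial derivatives $\mathbb E\,\partial_ef(R)$ and is concave along non-negative directions.

**Corrupted value oracle.** A *$p$-honest oracle* $\tilde f$ is generated as follows. Each set is declared honest independently with probability $p$, and $\tilde f=f$ on honest sets. A possibly randomized adversary then fixes all other values. It knows $f$, the constraint, the algorithm and the honest sets, but not the algorithm's random bits. The algorithm does not know which sets are honest.

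The adversary may tell the truth, so a $p$-honest oracle is also $p'$-honest for every $p'\le p$. For running times, we assume that answers are rational.

**Matroid constraints.** The feasible sets are the independent sets of a matroid of rank $r$, accessed through an exact independence oracle. Let $P$ be its polytope, let $O^*$ be an optimal set, and let $\mathrm{OPT}=f(O^*)$. We may assume $\mathrm{OPT}>0$.

Any $x\in P$ can be rounded in polynomial time, without querying $f$, to a random independent set of expected value at least $F(x)$ [6, 9, 25]. In particular, $F\le \mathrm{OPT}$ on $P$.

**Small elements.** We call $f$ *$\gamma$-small* if $|f_S(e)|\le\gamma\,\mathrm{OPT}$ for all $S$ and $e$.

## 3 A Unified Approach to Maximization with an Honest Minority

Fix an admissible profile and define the *speed* $\phi(p)=-\ln(1-\alpha(p))$. Condition (1) says that rates summing to at most $1$ have speeds summing to at most $1$. In particular, $\phi\le1$.

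**Theorem 3.1 (Informal).** *If the elements are small and the rank is at least $C\log n$, then a $p$-honest oracle suffices to run continuous greedy at a $\phi(p)$ fraction of its usual speed.*

For intuition, suppose that the oracle answers each query using a random one of $L$ submodular functions. Any of them could be the true one. A proportionally fair direction would give each function a $1/L$ fraction of its best rate of increase.

A general adversary need not follow any fixed collection of functions. We therefore work on subcubes of constant dimension and let every local explanation of the answers bid for bundles of elements. Explanations that contradict each other must rely on disjoint sets of answers, which limits the total of the winning bids. A no-regret algorithm then finds directions against which every feasible solution has a low price. The true function is one of the bidders, so it must be making progress.

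### 3.1 Bundles, Explanations and Prices

Choose an integer $1/\beta\ge100$ large enough that $4\beta\le\min\Pi$ and, for all sequences in $\Pi$,

$$
\sum_j(p_j-2\beta)\le1\quad\Longrightarrow\quad\sum_j\phi(p_j)\le1. \tag{2}
$$

Such a choice exists. The left inequality limits the length of the sequence to $2/\min\Pi$, which leaves finitely many sequences. For small $\beta$, it therefore forces $\sum_jp_j\le1$. Set

$$
m=\beta^{-2},\qquad c=\beta^{-26},\qquad \gamma=\beta^{30}.
$$

We use the randomness of the honest sets only through the next lemma.

**Lemma 3.2.** *With probability at least $1-1/n$, the following holds for every $S$ with $|S|\ge4\beta^{-2}\ln n$. The set $S\setminus A$ is honest for at least a $p-\beta$ fraction of the two-element subsets $A\subseteq S$.*

*Proof.* For a set of size $k$ in this range, Hoeffding's inequality bounds the failure probability by $e^{-\beta^2k(k-1)}\le n^{-2k}$. There are at most $n^k$ such sets, and $\sum_{k\ge2}n^{-k}\le1/n$. ∎

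**Bundles.** A *token* is a pair $(e,w)$ with $e\in N$ and $w\in\{2r/k:k=1,\ldots,r\}$. There is also a blank token, which has no element and has weight $0$. A *bundle* is a sequence of $c$ tokens, so there are $d=(nr+1)^c$ bundles.

The *load* $y(\mu)$ of a distribution $\mu$ on bundles is given by

$$
y_e(\mu)=\mathbb E_{((e_l,w_l))_{l\le c}\sim\mu}\Bigl[\frac1c\sum_{l=1}^c w_l\,\mathbf 1\{e_l=e\}\Bigr].
$$

Let $\mathcal Q=\{\mu:y(\mu)\in P\}$. The weights let a distribution sample valuable elements more often without changing its load.

**Explanations.** Fix $R\subseteq N$ with $|R|\ge2$, and fix bundles $D_0,\ldots,D_m$. Let $I_i$ be the set of the $c$ positions in $D_i$, and let $I$ be the disjoint union of the $I_i$. Position $a$ holds a token of weight $w_a$. For $z\subseteq I$, let $S(z)$ consist of $R$ and the elements in the positions of $z$.

An *explanation* is a triple $(h,V,p)$, with $h:2^I\to\mathbb R$, $V>0$ and $p\in\Pi$, that has the following property. For every $z\subseteq I$, its *support*

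$$
J(z)=\Bigl\{A\subseteq S(z):\ |A|=2,\ \ \bigl|\tilde f(S(z)\setminus A)-h(z)\bigr|\le\frac{9V}{\beta^3r}\Bigr\}
$$

contains at least a $p-2\beta$ fraction of the pairs in $S(z)$.

**Prices.** An explanation gives each bundle a pessimistic and an optimistic value:

$$
\mathrm{low}_i(h,V)=\frac1c\sum_{a\in I_i}\min\Bigl\{V,\ w_a\min_{z\not\ni a}\bigl(h(z+a)-h(z)\bigr)^+\Bigr\},
$$

$$
\mathrm{up}_i(h)=\frac1c\sum_{a\in I_i}w_a\max_{z\not\ni a}\bigl(h(z+a)-h(z)\bigr)^+ .
$$

Its *bid* for $D_i$ is

$$
\phi(p)\cdot\frac{\bigl(\mathrm{low}_i(h,V)-\beta V\bigr)^+}{V+\sum_{l\ne i}\mathrm{up}_l(h)}\ \in[0,1]. \tag{3}
$$

The *price* of $D_i$ is the supremum of these bids. It is $0$ if there is no explanation or if $|R|<2$. Permuting the bundles permutes their prices.

Prices can be computed in polynomial time, because $|I|$ is constant. Enumerate $p$ and, for each $z$, the smallest and largest answer in the support. Also enumerate which term attains each minimum and maximum above. Each of the polynomially many resulting cases is a linear-fractional program in $(h,V)$.

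**Lemma 3.3 (Budget lemma).** *For every table $\tilde f$, every $R$ and all bundles $D_0,\ldots,D_m$, the $m+1$ prices sum to at most $1+2\beta$.*

*Proof.* Assume that explanations exist, and choose one, $(h_i,V_i,p_i)$, for each $i$. It suffices to bound the sum over $i$ of the bid of explanation $i$ for $D_i$. Bids of at most $\beta^3$ contribute at most $(m+1)\beta^3\le2\beta$, so we discard their indices. Write each remaining bid as $\lambda_iu_i>\beta^3$, where

$$
u_i=\mathrm{low}_i(h_i,V_i)-\beta V_i\in(0,V_i],\qquad
\lambda_i=\frac{\phi(p_i)}{V_i+\sum_{l\ne i}\mathrm{up}_l(h_i)}.
$$

For $j\ne i$, say that $j$ *contradicts* $i$ if $\lambda_j\ge\lambda_i$ and $\mathrm{up}_i(h_j)<u_i$.

*Step 1: at some $z$, every contradicting pair has disjoint supports.* Suppose that $j$ contradicts $i$. Then

$$
V_j\le1/\lambda_j\le1/\lambda_i\le V_i/\beta^3 .
$$

Put $\psi=h_i-h_j$. If the supports $J_i(z)$ and $J_j(z)$ intersect, then

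$$
|\psi(z)|\le\frac{9(V_i+V_j)}{\beta^3r}\le\frac{18V_i}{\beta^6r}. \tag{4}
$$

On the other hand, $\mathrm{low}_i(h_i,V_i)-\mathrm{up}_i(h_j)>\beta V_i$. This difference is an average of $c$ terms, one for each position of $I_i$, and each term is at most $V_i$. Hence the set $Q$ of positions whose term exceeds $\beta V_i/2$ has size at least $\beta c/2$. Since $w_a\le2r$,

$$
\psi(z+a)-\psi(z)>\frac{\beta V_i}{4r}\qquad\text{for all }a\in Q\text{ and }z\not\ni a.
$$

Fix $z\setminus Q$. A chain of subsets of $Q$ then contains at most $144\beta^{-7}+1\le145\beta^{-7}$ choices of $z\cap Q$ that satisfy (4). These choices therefore form a union of at most $145\beta^{-7}$ antichains. By Sperner's theorem, each antichain has density at most $1/\sqrt{|Q|}$. So a uniformly random $z$ satisfies (4) with probability at most

$$
\frac{145\beta^{-7}}{\sqrt{\beta c/2}}\le206\,\beta^{5.5}.
$$

There are at most $2\beta^{-4}$ ordered pairs, and $412\beta^{1.5}<1$. A union bound gives the required $z$.

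*Step 2: grouping the bids.* Fix this $z$. Choose a remaining index $j$ with the largest $\lambda_j$ and call it a leader. Remove all remaining indices $i$ with $J_i(z)\cap J_j(z)\ne\emptyset$, including $j$ itself. Repeat until no index remains.

By Step 1, a leader $j$ contradicts no other member $i$ of its group. Thus $u_i\le\mathrm{up}_i(h_j)$, and the bids of the group sum to at most

$$
\lambda_j\Bigl(V_j+\sum_{i\ne j}\mathrm{up}_i(h_j)\Bigr)=\phi(p_j).
$$

The leaders have disjoint supports, so their rates satisfy $\sum_j(p_j-2\beta)\le1$. By (2), their speeds sum to at most $1$. ∎

### 3.2 A Meta-Algorithm for Corrupted Oracles

Algorithm 1 has a cap $s\in[\beta,1]$ on its coordinates. As in [25], the cap limits the damage that elements can do when $f$ is not monotone. Let $T=4d\beta^{-6}$ and $\eta=(1-\beta)/T$.

> **Algorithm 1: Continuous greedy with prices**
>
> 1. Choose a basis $B$ and set $x_0=\beta\mathbf 1_B$.
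> 2. For $t=1,\ldots,T$:
>    - Let $\mu_t$ be the Euclidean projection of $(dT)^{-1/2}\sum_{t'<t}\pi_{t'}$ onto $\mathcal Q$.
>    - Call $e$ *active* if $x_{t-1,e}+\eta\le s$. In this round, treat all tokens of inactive elements as blank.
>    - Let $y_t$ be $y(\mu_t)$ with its inactive coordinates set to zero. Set $x_t=x_{t-1}+\eta y_t$.
>    - Independently draw $R_t\sim x_t$ and $D_1,\ldots,D_m\sim\mu_t$.
>    - For every bundle $D_0$, let $\pi_t(D_0)$ be its price in $(R_t;D_0,D_1,\ldots,D_m)$.
> 3. Round $x_T$ and return the resulting independent set $\mathrm{ALG}$.

Every $x_t$ lies in $P\cap[0,s]^N$. If $s=1$, all elements stay active. The polytope $\mathcal Q$ has polynomial dimension and an efficient separation oracle, so the projections take polynomial time [15]. The algorithm needs neither $\mathrm{OPT}$ nor the actual rate $p\in\Pi$.

We analyze two cases together:

- $f$ is monotone and $s=1$. In this case put $\theta=0$.
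- $f$ is not necessarily monotone and $\beta\le s\le1/2$. In this case put $\theta=s$.

**Theorem 3.4.** *Suppose that $f$ is $\gamma$-small, $r\ge8\beta^{-3}\ln n$, and the oracle is $p$-honest for some $p\in\Pi$. Let $O'$ consist of the elements of $O^*$ that are active in every round. In both cases, with probability at least $1-2/n$,*

$$
F(x_T)\ \ge\ (1-\theta)^2\,\alpha(p)\,f(O')-33\beta\,\mathrm{OPT}.
$$

### 3.3 Proof of Theorem 3.4

Prices do not change when all answers are rescaled, so we normalize $\mathrm{OPT}=1$. Fix an oracle for which the conclusion of Lemma 3.2 holds, and write $\phi=\phi(p)$.

Let $\bar\pi_t$ be the expectation of $\pi_t$ given the earlier rounds. Define

$$
g_t=\sum_ey_{t,e}\,\mathbb E_{R\sim x_t}\bigl(\partial_ef(R)\bigr)^+,\qquad
G_t=F(x_0)+\eta\sum_{t'\le t}g_{t'}.
$$

The next lemma says that bundles drawn from the optimum are expensive unless the gain $g_t$ is large.

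**Lemma 3.5.** *For every $O\subseteq O^*$ there is a distribution $\mu^O\in\mathcal Q$ with the following property. After any history in which all elements of $O$ are active in round $t$,*

$$
\langle\bar\pi_t,\mu^O\rangle\ \ge\ (1-12\beta)\,\phi\cdot\frac{\bigl((1-\theta)f(O)-F(x_t)-8\beta\bigr)^+}{2+mg_t}.
$$

*Proof of Theorem 3.4.* If $D_0$ is also drawn from $\mu_t$, the $m+1$ bundles are exchangeable. Lemma 3.3 therefore gives

$$
\langle\bar\pi_t,\mu_t\rangle\le\frac{1+2\beta}{m+1}.
$$

By Lemma A.4, the average regret of the sequence $(\mu_t)$ is at most $2\sqrt{d/T}=\beta^3$. Apply Azuma's inequality to $\sum_t\langle\pi_t-\bar\pi_t,\mu_t\rangle$ and to each coordinate of $\sum_t(\bar\pi_t-\pi_t)$. Except with probability $(d+1)e^{-2d}\le1/n$, all these sums are at most $\beta^3T$. In that case,

$$
\frac1T\sum_t\langle\bar\pi_t,\mu\rangle\le\frac{1+2\beta}{m+1}+3\beta^3\le\frac{1+5\beta}{m}
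\qquad\text{for all }\mu\in\mathcal Q. \tag{5}
$$

This holds for all $\mu$ at once, so it applies to $\mu^{O'}$ even though $O'$ depends on the run.

*Comparing $F$ with $G$.* The second derivatives of $F$ have absolute value at most $2\gamma$, and $\|y_t\|_1\le r$. Hence $F(x_t)-F(x_{t-1})\le\eta g_t+2\gamma\eta^2r^2$. Summing gives

$$
F(x_t)\le G_t+\beta. \tag{6}
$$

Concavity gives $F(x_t)-F(x_{t-1})\ge\eta\langle\nabla F(x_t),y_t\rangle$. The negative part of $\partial_ef(R)$ is non-decreasing in $R$, so

$$
F(x_T)\ \ge\ G_T-\sum_ex_{T,e}\,\mathbb E_{R\sim x_T}\bigl(\partial_ef(R)\bigr)^- .
$$

The last sum is zero in the monotone case. In the other case it is at most $\frac{s}{1-s}F(x_T)$, by Lemma A.2. In both cases,

$$
F(x_T)\ge(1-\theta)G_T. \tag{7}
$$

*The growth of $G$.* Put $u_t=(1-\theta)f(O')-G_t-9\beta$. Then $0\le u_{t-1}-u_t=\eta g_t\le r\gamma/T\le\beta^2$.

Suppose first that $u_T\ge\beta$, so that $2/u_t\le2\beta m$ for all $t$. Combining Lemma 3.5 with (5) and (6) gives

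$$
(1-12\beta)\,\phi\cdot\frac1T\sum_t\frac1{2\beta+g_t/u_t}\ \le\ 1+5\beta.
$$

The inequality between the arithmetic and harmonic means now gives $\frac1T\sum_tg_t/u_t\ge\phi-19\beta$. Since $\eta g_t/u_t\le\beta$,

$$
\ln\frac{u_0}{u_T}=\sum_t\ln\Bigl(1+\frac{\eta g_t}{u_t}\Bigr)\ \ge\ (1-\beta)^2\,\frac1T\sum_t\frac{g_t}{u_t}\ \ge\ \phi-21\beta.
$$

Using $u_0\le(1-\theta)f(O')\le1$, we obtain

$$
u_T\le e^{-\phi}(1-\theta)f(O')+24\beta.
$$

This bound also holds when $u_T<\beta$. Thus $G_T\ge\alpha(p)(1-\theta)f(O')-33\beta$, and (7) completes the proof. ∎

*Proof of Lemma 3.5.* Order $O$, let $O_{<e}$ be the set of elements before $e$, and put $\tau_e=f_{O_{<e}}(e)$. Optimality of $O^*$ gives $\tau_e\ge f_{O^*-e}(e)\ge0$. Also $\sum_e\tau_e=f(O)\le1$.

Let $k_e=\max\{1,\lceil r\tau_e\rceil\}$, so that $k_e\le r$ and $\sum_ek_e\le2r$. Draw the token $(e,2r/k_e)$ with probability $k_e/(2r)$, and the blank token with the remaining probability. Let $\mu^O$ be the distribution of $c$ independent such tokens. Its load is $\mathbf 1_O$, so $\mu^O\in\mathcal Q$.

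Independently draw $R\sim x_t$, $D_0\sim\mu^O$ and $D_1,\ldots,D_m\sim\mu_t$, treating inactive tokens as blank. Let $Y$ be the set of elements in all these bundles. Then $|Y|\gamma\le\beta$. Define $h(z)=f(S(z))$. We show that $(h,2,p)$ is usually an explanation with a large bid for $D_0$.

*Step 1: $(h,2,p)$ is an explanation with probability at least $1-2\beta$.* Since $\mathbb E|R|\ge\beta r$, Chebyshev's inequality gives $|R|\ge\beta r/2$ except with probability $4/(\beta r)\le\beta$.

Let $\rho(S)=\sum_{e\in S}(\partial_ef(S))^-$, which is non-decreasing in $S$. In the monotone case $\rho=0$. In the other case $x_t\le1/2$ in every coordinate. Condition on $Y$ and apply Lemma A.2 to $f(\cdot\cup Y)$. This gives

$$
\mathbb E\,\rho(R\cup Y)\le\beta+\mathbb Ef(R\cup Y)\le1+2\beta.
$$

For every $z$,

$$
f(S(z))+\rho(S(z))\le f(R)+\beta+\rho(R\cup Y).
$$

The right side has expectation at most $3$, so it is at most $3/\beta$ except with probability $\beta$.

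Suppose that both events hold, and let $S=S(z)$ for any $z$. By Lemma A.3, the average of $|f(S\setminus A)-f(S)|$ over pairs $A\subseteq S$ is at most $18/(\beta^2r)$. So this difference exceeds $18/(\beta^3r)$ for at most a $\beta$ fraction of the pairs. By Lemma 3.2, at least a $p-\beta$ fraction of the sets $S\setminus A$ are honest. The support therefore has the required size.

*Step 2: $\mathrm{low}_0(h,2)$ is large with probability at least $1-4\beta$.* Let $W$ consist of $R$ and the elements of $D_1,\ldots,D_m$. Monotonicity or Lemma A.1 gives $\mathbb Ef(R\cup O)\ge(1-\theta)f(O)$. The variables $f(R)$ and $f(R\cup O)$ have means at most $2$, so by Lemma A.2 their variances are at most $4\gamma$. Each is therefore within $\beta$ of its mean except with probability $\beta$. When both are, the bound $|Y|\gamma\le\beta$ gives

$$
f(W\cup O)-f(W)\ \ge\ (1-\theta)f(O)-F(x_t)-4\beta. \tag{8}
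$$

Condition on $W$. Let $(e_l,w_l)$ be the $l$-th token of $D_0$, and let $E_l\subseteq O$ be the set of elements in its other tokens. Define

$$
\sigma_e=f_{W\cup O_{<e}}(e),\qquad \sigma^l_e=f_{W\cup E_l\cup O_{<e}}(e),\qquad
X_l=w_l\,\sigma_{e_l}^+,\qquad X_l'=w_l\,(\sigma^l_{e_l})^+,
$$

with $X_l=X_l'=0$ for a blank token. Then $0\le X'_l\le X_l\le2$, because $w_l\tau_{e_l}\le2$. If $z$ omits this position, then $S(z)\subseteq W\cup E_l$. Hence $\mathrm{low}_0(h,2)\ge\frac1c\sum_lX'_l$.

The $X_l$ are independent, with mean $\sum_e\sigma_e^+\ge f(W\cup O)-f(W)$. By Chebyshev's inequality, their average falls more than $\beta$ below this mean with probability at most $1/(c\beta^2)\le\beta$.

It remains to compare $X'_l$ with $X_l$. For $e\notin E_l$ we have $\sigma^l_e\le\sigma_e$, so $\sigma_e^+-(\sigma^l_e)^+\le\sigma_e-\sigma^l_e$. For $e\in E_l$ we have $\sigma_e^l=0$ and $\sigma_e^+\le\sigma_e+\gamma$. Telescoping gives

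$$
\mathbb E[X_l-X'_l\mid W,E_l]\le\sum_{e\in O}(\sigma_e-\sigma_e^l)+c\gamma=f(W\cup E_l)-f(W)+c\gamma\le2c\gamma.
$$

By Markov's inequality, the average of the $X_l-X'_l$ is at most $\beta$ except with probability $2c\gamma/\beta\le\beta$. Together with (8), these bounds give

$$
\mathrm{low}_0(h,2)-2\beta\ \ge\ (1-\theta)f(O)-F(x_t)-8\beta. \tag{9}
$$

*Step 3: the expected bid.* Let $\mathcal E$ be the event that $(h,2,p)$ is an explanation and (9) holds. Then $\Pr[\mathcal E]\ge1-6\beta$.

Put $U=\sum_{l\ge1}\mathrm{up}_l(h)$. Every $S(z)$ contains $R$, so $f_{S(z)}(e)^+\le(\partial_ef(R))^+$. Hence $\mathbb EU\le mg_t$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\Bigl[\frac{\mathbf 1_{\mathcal E}}{2+U}\Bigr]\ \ge\ \frac{\Pr[\mathcal E]^2}{2+\mathbb EU}\ \ge\ \frac{1-12\beta}{2+mg_t}.
$$

Substituting this and (9) into (3) proves the lemma. ∎

## 4 Corrupted Submodular Maximization Under Specific Settings

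### 4.1 Monotone Functions

**Theorem 4.1.** *For every admissible profile $\alpha$ on a finite set $\Pi$ and every $\varepsilon>0$, there are constants $\gamma,C>0$ and a polynomial-time algorithm with the following guarantee. If $f$ is monotone and $\gamma$-small, $r\ge C\log n$, and the oracle is $p$-honest for some $p\in\Pi$, then*

$$
\mathbb Ef(\mathrm{ALG})\ge(\alpha(p)-\varepsilon)\,\mathrm{OPT}.
$$

*The algorithm is not told $p$.*

*Proof.* Run Algorithm 1 with $s=1$ and $\beta\le\varepsilon/35$. Then $O'=O^*$ and $\theta=0$ in Theorem 3.4. The failure probability is at most $2/n\le2\beta$, and rounding loses nothing in expectation. ∎

**Corollary 4.2.** *For monotone $\gamma$-small functions and rank at least $C\log n$, polynomial-time algorithms achieve:*

1. *the ratio $\alpha_p-\varepsilon$ when $p$ is a known constant, where $\gamma$ and $C$ depend on $p$ and $\varepsilon$;*
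2. *the ratio $1-e^{-p}-\varepsilon$ for all $p$ simultaneously, where $\gamma$ and $C$ depend only on $\varepsilon$.*

*Proof.* For the first claim, take $\Pi=\{p\}$ and $\phi(p)=1/\lfloor1/p\rfloor$. For the second, take $\Pi=\{1/k,2/k,\ldots,1\}$ with $k\ge2/\varepsilon$, let $\phi$ be the identity, and use accuracy $\varepsilon/2$. Rounding $p$ down to a multiple of $1/k$ costs at most $\varepsilon/2$, and the claim is trivial for $p<1/k$. ∎

The second claim also applies when there is no adversary. Suppose that each set is rated by one random anonymous member of a population. Then a single solution gives every group with population share $p$ and a common monotone $\gamma$-small submodular valuation a $1-e^{-p}-\varepsilon$ fraction of its own optimum, in expectation.

### 4.2 Non-Monotone Functions

**Theorem 4.3.** *For every $p\in(0,1]$ and $\varepsilon>0$, there are constants $\gamma,C>0$ and a polynomial-time algorithm with the following guarantee. If $f$ is $\gamma$-small, $r\ge C\log n$, and the oracle is $p$-honest, then*

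$$
\mathbb Ef(\mathrm{ALG})\ge\Bigl(\frac{\alpha_p}{(1+\sqrt{\alpha_p})^3}-\varepsilon\Bigr)\mathrm{OPT}.
$$

*Proof.* Use the profile $\alpha(p)=\alpha_p$ on $\Pi=\{p\}$. Take $s=\sqrt{\alpha_p}/(1+\sqrt{\alpha_p})\le1/2$ and $\beta\le\min\{s,\varepsilon/35\}$. Normalize $\mathrm{OPT}=1$, and let $O''=O^*\setminus O'$.

Every element of $O''$ became inactive, so $x_T\ge x':=(s-\eta)\mathbf 1_{O''}$. A sample from $x_T$ is distributed as the union of a sample from $x'$ and a second random set, drawn independently, that contains each element with probability at most $s$. Lemma A.1 and concavity give

$$
F(x_T)\ge(1-s)F(x')\ge s(1-s)f(O'')-\beta.
$$

Combine this with Theorem 3.4. With probability at least $1-2\beta$,

$$
1\le f(O')+f(O'')\le\bigl(F(x_T)+33\beta\bigr)\Bigl(\frac1{(1-s)^2\alpha_p}+\frac1{s(1-s)}\Bigr).
$$

The last factor equals $(1+\sqrt{\alpha_p})^3/\alpha_p$. Rounding $x_T$ completes the proof. ∎

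### 4.3 An Honest Majority

For $p>1/2$ we can approximate a submodular surrogate directly, with no assumption on the elements. We use a relative-error version of the robustness notion of [3]. An algorithm has *ratio $\alpha$ at tolerance $\zeta$* if it achieves expected ratio $\alpha$ for an objective $g$ from any oracle $\hat g$ with $|\hat g-g|\le\zeta g$.

**Theorem 4.4.** *There is an absolute constant $C$ such that the following holds. Let $p=1/2+\nu$ with $\nu>0$, let $0<\varepsilon<1/4$, and let $r\ge C\varepsilon^{-1}\log(n/\nu)$. Suppose that a polynomial-time algorithm $\mathcal A$ has ratio $\alpha$ at tolerance*

$$
\zeta=\frac{C\log^2(n/\nu)}{\nu\varepsilon^2r^2}
$$

*on contractions of the matroid, for non-negative submodular objectives (monotone ones, if $f$ is monotone). Then the ratio $\alpha-4\varepsilon$ can be achieved from a $p$-honest oracle in time polynomial in $n$ and $1/\nu$.*

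The error $\zeta$ decays like $1/r^2$, whereas a typical marginal value has order $\mathrm{OPT}/r$. This precision is possible because $f$ is nearly affine on a small random subcube.

Fix a set $H$ of size $4q$ and an integer $k\le q$. Choose $j$ uniformly from $\{q,\ldots,2q-1\}$. Choose uniformly random disjoint sets $A,K\subseteq H$ of sizes $j$ and $k$, and a uniformly random subset $Z\subseteq K$. Define

$$
f^H(S)=\mathbb Ef(S\cup A\cup Z),\qquad S\subseteq N\setminus H.
$$

This function is non-negative and submodular, and it is monotone if $f$ is. We prove the next lemma in Appendix B.

**Lemma 4.5.** *Let the oracle be $(1/2+\nu)$-honest. For a suitable $k=O(\log(n/\nu))$ and any $q\ge k$, there is an estimator $\hat f^H$, computable in time polynomial in $n$ and $1/\nu$, such that with probability at least $1-2/n$,*

$$
|\hat f^H(S)-f^H(S)|\le\frac{25k^2}{\nu q^2}\,f^H(S)\qquad\text{for all }S\subseteq N\setminus H.
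$$

*Proof of Theorem 4.4.* Let $q=\lfloor\varepsilon r/4\rfloor$, and let $H$ be a uniformly random subset of size $4q$ of a basis $B$. Run $\mathcal A$ with the oracle $\hat f^H$ on the contraction by $H$. If it returns $S$, output $S\cup A\cup Z$ for a fresh pair $(A,Z)$. This set is independent and has expected value $f^H(S)$.

Extend $O^*$ to a basis $B^*$. As in [3], we use the exchange theorem of Donald and Tobey [10]. It gives a bijection $\sigma$ from the $4q$-subsets of $B$ to those of $B^*$ such that $(B^*\setminus\sigma(H))\cup H$ is always a basis. In particular, $O^*\setminus\sigma(H)$ is feasible in the contraction.

Let $X=(O^*\setminus\sigma(H))\cup A\cup Z$. Each element lies in $X\setminus O^*$ with probability at most $\varepsilon$, and the same is true of $O^*\setminus X$. Apply Lemma A.1 to $Y\mapsto f(O^*\cup Y)$ and to $Y\mapsto f(O^*\setminus Y)$. With submodularity, this gives

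$$
\mathbb Ef(X)\ge\mathbb Ef(X\cup O^*)+\mathbb Ef(X\cap O^*)-f(O^*)\ge(1-2\varepsilon)\mathrm{OPT}.
$$

So the optimum of $f^H$ over the contraction is at least $(1-2\varepsilon)\mathrm{OPT}$ in expectation. Lemma 4.5 applies to each fixed $H$. The ratio is therefore at least $(1-2/n)(1-2\varepsilon)\alpha\ge\alpha-4\varepsilon$. ∎

**Corollary 4.6.** *Let $p=1/2+\nu>1/2$ and $r\ge C\nu^{-1}\varepsilon^{-3}\log^2(n/\nu)$. From a $p$-honest oracle, the following ratios can be achieved in polynomial time:*

- *$1-1/e-O(\varepsilon)$ for monotone functions under a matroid;*
- *$1/e-O(\varepsilon)$ for non-monotone functions under a matroid;*
- *$1/2-O(\varepsilon)$ without constraints, where $r=n$.*

*Proof.* Here $\zeta\le\varepsilon/r$. Let $g$ be the objective given to $\mathcal A$, and let $M$ be its optimum. Delete all loops.

In each step, measured continuous greedy [14] chooses a maximum-weight independent set for estimates of the weights $\mathbb E[g(R+e)-g(R)]$, where $R$ is sampled from a feasible point. Submodularity and non-negativity give $\mathbb Eg(R)\le M$ and $\mathbb Eg(R+e)\le2M$. Each weight therefore has bias at most $3\zeta M$, and the chosen set loses at most $6r\zeta M$ in true weight.

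The step lengths sum to $1$, so the recurrences of [14] lose at most $6r\zeta M\le6\varepsilon M$ in total. This is the calculation of [3, Appendix C] with $r$ in place of $n$. It proves the first two claims.

Without constraints, the oracle has additive error at most $\zeta M$. Double greedy [5] then loses $O(n\zeta M)=O(\varepsilon M)$, by [3, Lemma 4.4]. ∎

## 5 Lower Bounds

The converse of Theorem 4.1 mixes several instances with hidden optima, each of the type used in [21, 22].

**Theorem 5.1.** *If a profile $\alpha$ is not admissible, there is an $\varepsilon>0$ such that no algorithm with $e^{o(n)}$ queries achieves the ratio $\alpha(p)-\varepsilon$ for all $p\in\Pi$. This holds even for monotone $O(1/n)$-small functions under a cardinality constraint with $r=\Theta(n)$.*

*Proof.* Choose $p_1,\ldots,p_L$ violating (1). Choose $\varepsilon\in(0,1)$ such that

$$
\prod_j\bigl(1-\alpha(p_j)+2\varepsilon\bigr)<1/e,
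$$

and put $\delta=\varepsilon/2$.

Let $N$ be the disjoint union of sets $N_1,\ldots,N_L$, each of size $r\lceil2\ln(1/\delta)/\delta\rceil$. Let $O_j$ be a uniformly random $r$-subset of $N_j$. Define $\chi(a)=e^{-a}$ on $[0,\delta]$ and $\chi(a)=e^{-\delta}(1+\delta-a)$ on $[\delta,1]$. Set

$$
f_j(S)=\min\Bigl\{1-\delta,\ 1-\chi\bigl(|S\cap O_j|/r\bigr)\,e^{-|S\cap(N_j\setminus O_j)|/r}\Bigr\},
$$

$$
\bar f_j(S)=\min\bigl\{1-\delta,\ 1-e^{-|S\cap N_j|/r}\bigr\}.
$$

The function $\chi$ is non-negative, decreasing and convex. So $f_j$ is monotone and submodular, with marginals at most $1/r$. Its optimum is $f_j(O_j)=1-\delta$. Since $\chi(a)\le e^{-a}$, we also have $f_j\ge\bar f_j$.

Fix $S$. If $|S\cap N_j|\ge r\ln(1/\delta)$, both functions equal $1-\delta$ at $S$. Otherwise $\mathbb E|S\cap O_j|\le\delta r/2$, and the functions agree unless $|S\cap O_j|>\delta r$. By the Chernoff bound for sampling without replacement, $\Pr[f_j(S)\ne\bar f_j(S)]\le e^{-\delta r/6}$.

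Independently for each $S$, let the oracle answer $f_j(S)$ with probability $p_j$, and $0$ with any remaining probability. For every $j$, this is a $p_j$-honest oracle for $f_j$.

Couple it with the oracle that uses $\bar f_j$ in place of $f_j$. The run on the second oracle is independent of the hidden sets. With probability $1-o(1)$, the two runs coincide and $f_j=\bar f_j$ on the output, for every $j$.

Let $b_j$ be the expectation of $|\mathrm{ALG}\cap N_j|/r$ in the second run. Then $\sum_jb_j\le1$, and Jensen's inequality gives $\mathbb Ef_j(\mathrm{ALG})\le1-e^{-b_j}+o(1)$ in the first run. If all the guarantees held, then for large $n$ we would have $e^{-b_j}\le1-\alpha(p_j)+2\varepsilon$ for every $j$. Multiplying these inequalities contradicts the choice of $\varepsilon$. ∎

Taking $\lfloor1/p\rfloor$ copies of $p$ shows that $\alpha_p$ is optimal. Taking the two rates $p$ and $1-p$ shows that $1-e^{-p}$ cannot be improved at one of them without a loss at the other.

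We finish by explaining three restrictions in Theorem 4.1. The last two constructions adapt the hidden-set arguments of [16, 17].

**Proposition 5.2.** *The following hold for monotone functions under a cardinality constraint.*

1. *If $p\le1/2$ and elements need not be small, no algorithm has ratio above $r/n$.*
2. *For fixed $p$, a constant ratio requires $\Omega(n^{\lfloor1/p\rfloor/4})$ queries, even for $o(1)$-small functions and $r=n^{1/4}$.*
3. *Suppose that honest answers are multiplied by independent noise, uniform on $[1/2,3/2]$. For every fixed $p<1$, polynomially many queries give ratio $o(1)$, even for $o(1)$-small functions and $r=n^{1/4}$.*

*Proof.* (1) Let $f(S)=\mathbf 1\{e^*\in S\}$ for a random element $e^*$, and flip each answer independently with probability $1/2$. The answers are independent of $e^*$.

For the other parts, let $n=r^4$ and let $O$ be a random $r$-set. If $|S|<r^2$, then

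$$
\Pr[|S\cap O|\ge k]\le(|S|\,r/n)^k\le r^{-k}. \tag{10}
$$

(2) Let $L=\lfloor1/p\rfloor$ and $f(S)=\min\{r,|S\cap O|+|S|/r\}$. The optimum is $r$, and all marginals are at most $2$. Draw each $J_S$ independently and uniformly from $\{0,\ldots,L-1\}$. Answer $\min\{r,J_S+|S|/r\}$ if $|S\cap O|<L$ or $|S|\ge r^2$, and answer truthfully otherwise.

Each answer is correct independently with probability at least $p$. By (10), a run with $Q$ queries agrees with a run independent of $O$, except with probability $Qr^{-L}$. A feasible set independent of $O$ has expected value at most $2$. The ratio is thus at most $2/r+Qr^{-L}$.

(3) For $S\ne\emptyset$, let

$$
f(S)=\min\{r,\sqrt r+|S\cap O|+|S|/r\},\qquad \bar f(S)=\min\{r,\sqrt r+|S|/r\}.
$$

The optimum of $f$ is $r$, and its marginals are at most $\sqrt r+2$. Put $\lambda=1+r^{-1/4}$. By (10), each fixed set satisfies $\bar f(S)\le f(S)\le\lambda\bar f(S)$, except with probability $r^{-r^{1/4}}$.

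For such a set and large $r$, the uniform density on $[\bar f(S)/2,\,3\lambda\bar f(S)/2]$ is everywhere at least $p$ times the density of an honest answer. The adversary can therefore make the answer exactly uniform on this interval, which does not depend on $O$. The same coupling shows that polynomially many queries give expected value $O(\sqrt r)$. ∎

## 6 Conclusion and Future Work

For monotone functions with small elements and matroids of at least logarithmic rank, condition (1) describes exactly which ratios a partly honest oracle allows. With an honest majority and rank at least $C\log^2 n$, the ratios that [3] obtained for unbiased noise hold without the assumption on elements.

Three questions remain. First, what is the optimal ratio for non-monotone functions at a fixed $p\le1/2$? Without constraints, we do not know whether $1/4$ can be beaten. Second, can the exponent of the running time be reduced to the order $1/p$ of Proposition 5.2? Third, is there a reduction for $p>1/2$ that applies to every algorithm, with no tolerance assumption?

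## A Useful Facts

In this appendix, $g$ is any non-negative submodular function.

**Lemma A.1 ([4]).** *If a random set $X$ contains each element with probability at most $s$, not necessarily independently, then $\mathbb Eg(X)\ge(1-s)g(\emptyset)$.*

**Lemma A.2.** *For $R\sim x$,*

$$
\sum_ex_e\,\mathbb E(\partial_eg(R))^+\le\mathbb Eg(R),\qquad
\sum_e(1-x_e)\,\mathbb E(\partial_eg(R))^-\le\mathbb Eg(R).
$$

*If all marginals of $g$ have absolute value at most $\gamma$, then $\operatorname{Var}g(R)\le2\gamma\,\mathbb Eg(R)$.*

*Proof.* Let $A=\{e\in R:\partial_eg(R)>0\}$ and $A'=\{e\notin R:\partial_eg(R)<0\}$. Submodularity and non-negativity give

$$
\sum_{e\in A}\partial_eg(R)\le g(R)-g(R\setminus A)\le g(R),\qquad
-\sum_{e\in A'}\partial_eg(R)\le g(R)-g(R\cup A')\le g(R).
$$

Take expectations, noting that $\partial_eg(R)$ is independent of whether $e\in R$. This proves the first two inequalities. The last follows from them and the Efron–Stein inequality $\operatorname{Var}g(R)\le\sum_ex_e(1-x_e)\,\mathbb E(\partial_eg(R))^2$. ∎

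**Lemma A.3.** *Let $|S|\ge2$, and let $A$ be a uniformly random pair in $S$. Then*

$$
\mathbb E\,|g(S\setminus A)-g(S)|\le\frac3{|S|}\Bigl(g(S)+\sum_{e\in S}(\partial_eg(S))^-\Bigr).
$$

*Proof.* For disjoint sets $A_i\subseteq S$, the argument of Lemma A.2 gives $\sum_i(g(S)-g(S\setminus A_i))^+\le g(S)$. Apply this to a random matching with $\lfloor|S|/2\rfloor\ge|S|/3$ pairs. It follows that $\mathbb E(g(S)-g(S\setminus A))^+\le3g(S)/|S|$.

In the other direction, submodularity gives $g(S\setminus A)-g(S)\le\sum_{e\in A}(\partial_eg(S))^-$. Each element of $S$ lies in $A$ with probability $2/|S|$. Adding the two bounds proves the lemma. ∎

**Lemma A.4 (Follow the regularized leader; see [23, Chapter 2]).** *Let $\mathcal Q$ be a nonempty closed convex subset of the probability simplex in $\mathbb R^d$, and let $\pi_1,\ldots,\pi_T\in[0,1]^d$. If $\mu_t$ is the Euclidean projection of $(dT)^{-1/2}\sum_{t'<t}\pi_{t'}$ onto $\mathcal Q$, then $\sum_t\langle\pi_t,\mu-\mu_t\rangle\le2\sqrt{dT}$ for all $\mu\in\mathcal Q$.*

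## B Proof of Lemma 4.5

Given $(S,A,K)$, use linear programming to find an affine function $\hat\ell$ on $2^K$ that minimizes $\mathbb E_Z|\hat\ell(Z)-\tilde f(S\cup A\cup Z)|$. Let $\hat f^H(S)$ be the average of $\mathbb E_Z\hat\ell(Z)$ over polynomially many independent samples $(A,K)$. The same samples are used for every $S$.

*Step 1: honest sets outweigh the others on every subcube.* On a $k$-dimensional subcube of $2^N$, let $\xi_Z=1$ at honest sets and $\xi_Z=-1$ elsewhere. We claim that with probability at least $1-1/n$, for all such subcubes and all affine functions $u$,

$$
\mathbb E_Z\bigl[\xi_Z|u(Z)|\bigr]\ge\nu\,\mathbb E_Z|u(Z)|. \tag{11}
$$

Normalize $\mathbb E_Z|u|=1$. The $k+1$ Fourier coefficients of $u$ then lie in $[-1,1]$. Hence $\|u\|_\infty\le k+1$, and the normalized functions have a $\nu/2$-net in the supremum norm of size $O(k/\nu)^{k+1}$.

For a fixed $u$, the left side of (11) has expectation $2\nu$. By Hoeffding's inequality, it is below $3\nu/2$ with probability at most $\exp(-2^k\nu^2/(8(k+1)^2))$. A union bound over the net and the at most $3^n$ subcubes proves the claim for a suitable $k=O(\log(n/\nu))$. From now on, assume (11).

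*Step 2: the error of one regression.* Let $\ell(Z)=f(S\cup A)+\sum_{e\in Z}f_{S\cup A}(e)$. By submodularity, $\ell(Z)\ge f(S\cup A\cup Z)$. Put

$$
\Delta=\mathbb E_Z\bigl[\ell(Z)-f(S\cup A\cup Z)\bigr],\qquad u=\hat\ell-\ell.
$$

At an honest set, $|\hat\ell-\tilde f|-|\ell-\tilde f|\ge|u|-2|\ell-f|$. At any other set, the same difference is at least $-|u|$. Optimality of $\hat\ell$ and (11) give $\nu\,\mathbb E_Z|u|\le2\Delta$. Therefore

$$
\bigl|\mathbb E_Z\hat\ell(Z)-\mathbb E_Zf(S\cup A\cup Z)\bigr|\le3\Delta/\nu. \tag{12}
$$

*Step 3: $\Delta$ is small on average.* Let $v(j)$ be the expected value of $f$ on the union of $S$ and a random $j$-subset of $H$. This function is non-negative and concave on $\{0,\ldots,4q\}$. Write $v'(j)=v(j+1)-v(j)$ and $M=\max_jv(j)$. Concavity and non-negativity give

$$
v'(q)\le M/q,\qquad v'(3q)\ge-M/q,\qquad v(j)\ge M/4\ \text{ for }q\le j\le3q.
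$$

In particular, $f^H(S)\ge M/4$. Given $|A|=j$,

$$
\mathbb E[\Delta\mid j]=\mathbb E\bigl[v(j)+|Z|\,v'(j)-v(j+|Z|)\bigr]\le k\bigl(v'(j)-v'(j+k)\bigr).
$$

Averaging over $j$ and telescoping gives

$$
\mathbb E\Delta\le\frac{k^2}{q}\bigl(v'(q)-v'(3q)\bigr)\le\frac{8k^2}{q^2}f^H(S).
$$

By (12), the estimator has bias at most $24k^2f^H(S)/(\nu q^2)$.

*Step 4: the sampling error.* Let $M'=\max_{X\subseteq H}f(S\cup X)$. A uniformly random subset attains, in expectation, at least a quarter of the maximum of a non-negative submodular function [13]. Hence $M'\le4M\le16f^H(S)$.

Since $\Delta\le(k+1)M'$, inequality (12) bounds each sampled estimate by $O(k/\nu)f^H(S)$ in absolute value. Apply Hoeffding's inequality and a union bound over all $S$. With polynomially many samples, every sampling error is at most $k^2f^H(S)/(\nu q^2)$, except with probability $1/n$. Adding the bias proves the lemma. ∎
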